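\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{Equilibria of Minimax Problems with Expectation Constraints:\\ The Optimal Rate, with or without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
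For non-smooth convex-concave minimax problems with expectation constraints, Yang, Li and Lan bound the duality gap and the feasibility residuals after $N$ samples by $\cO(1/\sqrt N)$. Their constant is quadratic in the size $\Gamma$ of the Lagrange multipliers, which are assumed to exist. We strengthen both the criterion and the bound. At a nearly feasible pair, a zero duality gap can hide a large gain for one player, even if the pair is an average of no-regret play. We therefore bound each player's gain from a feasible deviation separately. On a domain of known diameter, and with only second moments of the noise, our algorithm makes both gains and both residuals $\cO\big(\sqrt{\log(2+\min\{\Gamma,N\})/N}\big)$. It does not know $\Gamma$, and the bound holds with $\Gamma=\infty$ when no multipliers exist. We show that this rate is optimal for every $\Gamma$, and that a logarithmic dependence on $\Gamma$ requires some knowledge of the diameter.
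\end{abstract}

\section{Introduction}
In many zero-sum models, the payoff and the restrictions on the two players are all known only through data. Yang, Li and Lan \cite{YLL} formalized this situation as
\begin{equation}\label{prob}
\min_{x\in\cX}\max_{y\in\cY}\ F(x,y)=\EE[f(x,y,\omega)]
\quad\text{s.t.}\quad H(x)=\EE[h(x,\xi)]\le0,\quad G(y)=\EE[g(y,\zeta)]\le0 .
\end{equation}
The sets $\cX,\cY$ are closed and convex, $F$ is convex-concave, and $H:\cX\to\RR^{m_1}$ and $G:\cY\to\RR^{m_2}$ have convex components. Their main theorem assumes that the Lagrangian $F(x,y)+\gamma^\top H(x)-\lambda^\top G(y)$ has a saddle point $(x^*,y^*,\gamma^*,\lambda^*)$. It shows that $N$ primal-dual steps yield a pair whose expected gap and feasibility residuals are $\cO(1/\sqrt N)$.

The constant in that theorem grows like $\|\gamma^*\|^2+\|\lambda^*\|^2$, and its authors consider it unlikely that the multipliers can be removed from the bound. Multipliers can be large when a constraint leaves little room, and they need not exist when it leaves none. In this paper we determine what they cost, for a criterion that is stronger than the duality gap.

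\subsection{Motivating Example}\label{sec:example}
The duality gap of $(\hat x,\hat y)$ is the sum of the two \emph{gains}
\[
\sup_{x\text{ feasible}}\{F(\hat x,\hat y)-F(x,\hat y)\}
\qquad\text{and}\qquad
\sup_{y\text{ feasible}}\{F(\hat x,y)-F(\hat x,\hat y)\}.
\]
At a feasible pair both are nonnegative, so a small gap means an approximate Nash equilibrium. With sampled constraints the output is only nearly feasible. One gain can then be negative and cancel the other.

For instance, let $\cX=\cY=[0,1]$, $F(x,y)=xy$, $H(x)=\epsilon x$ and $G(y)=\epsilon y$. Each player's only feasible strategy is $0$. The pair $(\frac12,\frac12)$ has residuals $\epsilon/2$ and duality gap $0$. Yet the minimizing player gains $\frac14$ by switching to a strategy that is exactly feasible. This pair is also the average of the play $(1,0),(0,1),(1,0),\dots$, in which both players have zero regret against feasible strategies and violation at most $\epsilon$ in every round. Hence bounds on gap and residuals, or on regret and violation, do not by themselves give an approximate equilibrium. There is no such difficulty in minimization.

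\subsection{Related Work}
\begin{enumerate}
\item \textbf{Saddle Problems with Function Constraints.} Boob, Deng and Khalafi \cite{BDK} extend the $\cO(1/\sqrt N)$ rate of \cite{YLL} to monotone variational inequalities and coupled constraints on compact sets, and sharpen the deterministic terms. They also assume that multipliers exist. See \cite{XY} for further first-order methods, and \cite{Patris} for nearly feasible approximate equilibria of potential games.

The individual gains can be controlled by applying robust stochastic approximation \cite{NJLS} to $F+\Lambda\|H_+\|-\Lambda\|G_+\|$ with $\Lambda\ge1$. This gives gains $\cO(\Lambda/\sqrt N)$ and residuals $\cO(1/\sqrt N+1/\Lambda)$, where the last term disappears once $\Lambda\ge2\Gamma$. The resulting rate is $\min\{(1+\Gamma)N^{-1/2},N^{-1/4}\}$. We know of no better earlier bound for the gains.

\item \textbf{Stochastic Constraints without Multipliers.} For minimization, switching methods \cite{LZ} and level-set methods \cite{LNSY} avoid a dual sequence of unknown size. In online optimization, Yu, Lee and Lee \cite{YuLeeLee}, building on Sinha and Vaze \cite{SV}, obtain regret $\cO(\sqrt N)$ and violation $\cO(\sqrt N\log N)$ without Slater's condition. They assume a compact domain and bounded samples. Self-play of such algorithms is a natural route to a multiplier-free duality gap. By Section \ref{sec:example}, their guarantees do not bound the gains.

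\item \textbf{Tools.} Our inner solver is the method of \cite{NJLS}, equipped with an accuracy certificate in the sense of \cite{NOR}. Aggregate cuts go back to \cite{Kiwiel}, and searching over a multiplier is a standard device; see \cite{Xu}. Our shrinking domains are inspired by recursive regularization \cite{AZ}. We estimate a difference of values by a subgradient at a random point of a segment, as in \cite{CMO}. Our validation test combines a level function \cite{LNN} with the median trick \cite{NY}.
\end{enumerate}

\subsection{Contributions and Outline}
\begin{enumerate}
\item[(i)] We give a basic algorithm that makes both gains and both residuals $\cO(\epsilon)$ with probability $63/64$. It uses $\epsilon^{-2}(\log\log\frac1\epsilon)^{\cO(1)}$ samples and needs no constraint qualification (Theorem \ref{thm:basic}). The penalty bound above requires $\epsilon^{-4}$ samples. This is our main technical step.
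\item[(ii)] We give an adaptive algorithm whose root-mean-square error is $\cO\big(\sqrt{\log(2+\min\{\Gamma,N\})/N}\big)$ for all $\Gamma\in[0,\infty]$ at once (Theorem \ref{thm:main}). For the optimality gap and residuals of \cite{YLL}, this replaces $\Gamma^2$ by $\sqrt{\log\Gamma}$ (Corollary \ref{cor:source}).
\item[(iii)] We prove a matching lower bound (Theorem \ref{thm:lower}). Unlike the methods of \cite{YLL}, ours takes a diameter as input. Proposition \ref{prop:radius} shows that this cannot be avoided.
\end{enumerate}

\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $v_+$ is the componentwise positive part. The constants $C,C_0$ and those hidden in $\cO(\cdot)$ are absolute from Section \ref{sec:prelim} on. In particular, they do not depend on any dimension or on $m_1,m_2$.

\textbf{Paper Organization:} Section \ref{sec:prelim} fixes the oracle and the error measure. Sections \ref{sec:basic} and \ref{sec:adp} treat the basic and the adaptive algorithm, and Section \ref{sec:lower} gives the lower bounds. The proofs are in the appendix.

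\section{Equilibrium Formulation and Sampling Oracle}\label{sec:prelim}
One call of the sampling oracle at $(x,y)$ uses fresh randomness. It returns sampled partial subgradients of $F$, sampled values of $H$ and $G$, and sampled subgradient matrices of $H$ and $G$. Our moment conditions are those of \cite{YLL}.

\begin{assumption}\label{as:1}
The function $F$ is $C_f$-Lipschitz in each argument, $H$ is $C_h$-Lipschitz, and $G$ is $C_g$-Lipschitz. The sampled subgradients (supergradients for $F$ in $y$) are unbiased, with second moments at most $C_f^2$, $C_h^2$ and $C_g^2$, respectively. The sampled values of $H$ and $G$ are unbiased, with mean squared errors at most $\sigma_h^2$ and $\sigma_g^2$.
\end{assumption}

The user supplies these constants, a point $(x_0,y_0)\in\cX\times\cY$ and a diameter $D$. Let $X$ and $Y$ be the intersections of $\cX$ and $\cY$ with the closed balls of radius $D/2$ around $x_0$ and $y_0$. If $\cX$ and $\cY$ are bounded, one can take $X=\cX$ and $Y=\cY$.

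\begin{assumption}\label{as:2}
The sets $\widetilde X=\{x\in X:H(x)\le0\}$ and $\widetilde Y=\{y\in Y:G(y)\le0\}$ are nonempty.
\end{assumption}

\textbf{Evaluation metrics:} Put $s_f=C_fD$, $s_h=C_hD+\sigma_h$ and $s_g=C_gD+\sigma_g$. The \emph{equilibrium error} of $\hat z=(\hat x,\hat y)\in X\times Y$ is
\[
\Err(\hat z)=\max\Big\{\max_{x\in\widetilde X}\frac{F(\hat x,\hat y)-F(x,\hat y)}{s_f},\ \max_{y\in\widetilde Y}\frac{F(\hat x,y)-F(\hat x,\hat y)}{s_f},\ \frac{\|H(\hat x)_+\|}{s_h},\ \frac{\|G(\hat y)_+\|}{s_g}\Big\}.
\]
If the Lagrangian has a saddle point on $X\times Y\times\RR^{m_1}_+\times\RR^{m_2}_+$, fix any one and put
\[
\Gamma=\max\{s_h\|\gamma^*\|,\,s_g\|\lambda^*\|\}/s_f .
\]
Otherwise put $\Gamma=\infty$.

\textbf{Normalization:} Except in Corollary \ref{cor:source} and Section \ref{sec:lower}, we divide the variables by $D$ and divide $F,H,G$ by $s_f,s_h,s_g$. All diameters, Lipschitz constants and moment bounds are then at most $1$, and $0\le\Err\le1$. Write
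\[
\phi_1(x)=\|H(x)_+\|,\qquad \phi_2(y)=\|G(y)_+\|,\qquad B_k(z,z')=F(x,y')-F(x',y)+k(x)-k(x'),
\]
where $k$ is an affine function. The function $B_k$ is antisymmetric, convex in $z$ and concave in $z'$. If $\Gamma<\infty$, the saddle inequality and complementary slackness give, as in \cite[Section 2]{YLL},
\begin{equation}\label{eq:mult}
B_0(z,z^*)\ge-\Gamma\big(\phi_1(x)+\phi_2(y)\big)\qquad\text{for all }z\in X\times Y,\quad\text{where }z^*=(x^*,y^*).
\end{equation}

Our basic algorithm aims at the following property, which has enough margin to be tested from samples.

\begin{definition}
Let $K\ge1$. A pair $\hat z\in X\times Y$ is an \emph{$(\epsilon,K)$-equilibrium} if $\phi_1(\hat x),\phi_2(\hat y)\le2\epsilon$ and, for all $x\in X$ and $y\in Y$,
\[
F(\hat x,\hat y)-F(x,\hat y)\le\epsilon+K(\phi_1(x)-\epsilon)_+,\qquad
F(\hat x,y)-F(\hat x,\hat y)\le\epsilon+K(\phi_2(y)-\epsilon)_+ .
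\]
\end{definition}
Such a pair has $\Err(\hat z)\le2\epsilon$, whatever the value of $K$.

\section{Basic Equilibrium Algorithm}\label{sec:basic}
With about $\eta^{-2}$ samples, a game with penalty weight $\Lambda$ can be solved to accuracy $\eta\Lambda$. This error does no harm to a player who violates the constraints by more than $\eta$, because that player already pays a penalty above $\eta\Lambda$ which feasible deviations avoid. We say that such a player has \emph{slack}. A search over $\Lambda$ gives slack to one player. The other may need a much smaller weight, and so a much more accurate solution.

We therefore replace the first player's noisy penalty by a known affine function. We then lower the second player's weight in stages, while shrinking the first player's domain. The shrinking reduces the remaining noise, and the first player's slack pays for the lost strategies. The weights fall doubly exponentially, so there are few stages.

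\subsection{Penalties, Certificates and the Search}
Let $U\subset X$ be compact and convex, with diameter at most $r\le1$. A \emph{penalty} on $U$ is a function $\pi(x)=\psi(J(x)-J(c))$ with $c\in U$ and the following properties.
\begin{itemize}
\item The function $\psi:\RR^m\to\RR$ is known, convex, $2$-Lipschitz and nondecreasing in each coordinate.
\item The components of $J$ are convex and Lipschitz. One oracle call gives a matrix of unbiased subgradients of them, with second moment at most $2$.
\end{itemize}
Penalties are convex. Penalties on $Y$ are defined in the same way.

The main example is the \emph{hinge} of $H$ with center $c$ and level $\alpha$. Given an estimate $v$ with $\|v-H(c)\|\le\eta$, it is $\pi(x)=\big(\|(H(x)-H(c)+v)_+\|-\alpha-\eta\big)_+$, and it satisfies
\begin{equation}\label{eq:hinge}
(\phi_1-\alpha-2\eta)_+\le\pi\le(\phi_1-\alpha)_+ .
\end{equation}

Fix a known affine function $k$, penalties $\pi$ on $U$ and $\chi$ on $Y$, and weights $p>0$ and $q\ge\max\{1,pr\}$. An \emph{$\eta$-certificate} consists of a point $\bar z\in U\times Y$ and affine functions $\ell,\ell'$ such that $\ell\le\pi$ on $U$, $\ell'\le\chi$ on $Y$, and
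\begin{equation}\label{eq:cert}
B_k(\bar z,z)+p\big(\pi(\bar x)-\ell(x)\big)+q\big(\chi(\bar y)-\ell'(y)\big)\le\eta q\qquad\text{for all }z\in U\times Y .
\end{equation}
Taking $z=(x,\bar y)$ and $z=(\bar x,y)$ gives
\begin{align}
F(\bar x,\bar y)+k(\bar x)-F(x,\bar y)-k(x)&\le\eta q+p\big(\pi(x)-\pi(\bar x)\big),&&x\in U,\label{eq:ux}\\
F(\bar x,y)-F(\bar x,\bar y)&\le q\big(\eta+\chi(y)-\chi(\bar y)\big),&&y\in Y.\label{eq:uy}
\end{align}

\begin{lemma}\label{lem:solver}
With $\cO(n)$ oracle calls one can compute $\bar z\in U\times Y$ and affine $\ell,\ell'$ with the following property. For a random $\Xi\ge0$ with $\EE\Xi\le C/\sqrt n$, we have $\ell\le\pi+r\Xi$ on $U$, $\ell'\le\chi+\Xi$ on $Y$, and \eqref{eq:cert} with $\Xi$ in place of $\eta$.

For $\eta,\delta\in(0,1)$, each of the following tasks can be done with failure probability at most $\delta$ using $\cO((\eta\delta)^{-2})$ calls: computing an $\eta$-certificate, building a hinge, and evaluating $\pi$, $\chi$ or $\pi+\chi$ at a point to within $\eta$.
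\end{lemma}

The search over the weight $\Lambda$ has two modes. In the \emph{joint} mode, $p=q=\Lambda$ and $\Phi(z)=\pi(x)+\chi(y)$. In the \emph{one-sided} mode, $p$ is fixed, $q=\Lambda$ and $\Phi(z)=\chi(y)$. To \emph{probe} $\Lambda$ is to compute an $\eta$-certificate with these weights, together with an estimate $\widehat\Phi$ of $\Phi(\bar z)$ to within $\eta$.

\begin{algo}[Search]\label{alg:search}
The input is a range $[\Lambda^-,\Lambda^+]$ of admissible weights and a target $a\ge2\eta$.
\begin{enumerate}
\item Probe $\Lambda^-$. If $\widehat\Phi\le a$, return this certificate, marked \emph{inactive}.
\item Probe $\Lambda^+$, and abort if $\widehat\Phi>a$. Bisect on $\log\Lambda$, keeping two probes with $\Lambda_h<\Lambda_l$ and $\widehat\Phi_h>a\ge\widehat\Phi_l$, until $\log(\Lambda_l/\Lambda_h)\le\eta/a$.
\item Put $w_h=a/\widehat\Phi_h$ and $w_l=1-w_h$. With sums over $i\in\{h,l\}$, return the following, marked \emph{active}:
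\[
\Lambda=\sum w_i\Lambda_i,\qquad\bar z=\sum w_i\bar z_i,\qquad\ell=\frac{\sum w_ip_i\ell_i}{\sum w_ip_i},\qquad\ell'=\frac{\sum w_i\Lambda_i\ell'_i}{\Lambda}.
\]
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:search}
Suppose that all probes succeed and that every $\eta$-certificate at $\Lambda^+$ has $\Phi(\bar z)\le a-\eta$. Then Algorithm \ref{alg:search} returns a $4\eta$-certificate at some $\Lambda\in[\Lambda^-,\Lambda^+]$. If it is inactive, then $\Lambda=\Lambda^-$ and $\Phi(\bar z)\le a+\eta$. If it is active, then $a-5\eta\le\Phi(\bar z)\le3a$.
\end{lemma}

\subsection{The Algorithm}
Given $\epsilon\in(0,1)$ and a cap $\bar\Lambda\ge2$, set
\begin{gather*}
d=\lceil\log_2\log_2(2\bar\Lambda)\rceil,\qquad M=7d+10,\qquad a=\epsilon/5,\qquad\eta=a/(16M^3),\\
b_j=7(j+1)\eta,\qquad\alpha_j=\epsilon+2\eta+4a+3jM^2\eta\qquad(j\ge0).
\end{gather*}
Let $r_0=1$. For $j\ge1$ let $r_j=2^{-2^{j-1}}$ and $\theta_j=r_j/r_{j-1}$.

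\begin{algo}[Basic equilibrium algorithm]\label{alg:basic}
Each task of Lemma \ref{lem:solver} is run with failure probability $\delta=1/(Cd^2)$. On an abort, return $(x_0,y_0)$.
\begin{enumerate}
\item Build hinges $\pi_0$ of $H$ and $\chi$ of $G$ with level $\epsilon$ and centers $x_0,y_0$. Run the joint search with $U=X$, $k=0$, range $[1,\bar\Lambda]$ and target $a$. Let $\Lambda_0$, $z^0$ and $\ell_0$ be the weight, the point and the minorant of $\pi_0$ that it returns.
\item Estimate $\pi_0(x^0)$ and $\chi(y^0)$ to within $\eta$. If $\Lambda_0=1$ or both estimates are at least $5\eta$, return $z^0$. Otherwise, exchanging the players and replacing $F$ by $-F$ if needed, assume that the estimate of $\chi(y^0)$ is below $5\eta$. Put
\[
\mu=\ell_0(x^0),\qquad k=\Lambda_0\ell_0,\qquad X_0=\{x\in X:\ell_0(x)\ge\mu/2\},
\]
and abort if $\mu\le0$.
\item For $j=1,2,\dots$:
\begin{enumerate}
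\item Put $U_j=(1-\theta_j)x^{j-1}+\theta_jX_{j-1}$ and $\Lambda_j=\max\{1,r_j\Lambda_{j-1}\}$. Build the hinge $\pi_j$ of $H$ with center $x^{j-1}$ and level $\alpha_{j-1}$.
\item Run the one-sided search with $U_j,k,\pi_j,\chi$, weight $p=\Lambda_{j-1}$, range $[\Lambda_j,M\Lambda_{j-1}]$ and target $b_j$. Let $z^j$ and $\ell_j$ be the point and the minorant of $\pi_j$ that it returns.
\item If the result is active or $\Lambda_j=1$, return $z^j$. Otherwise put
\[
X_j=\{x\in U_j:\ell_j(x)\le\ell_j(x^j)_+\}.
\]
\end{enumerate}
\end{enumerate}
\end{algo}

\subsection{Convergence Analysis}
By construction, $x^j\in X_j\subset U_j\subset X_{j-1}$ whenever these sets are defined, and $U_j$ has diameter at most $r_j$. So all weights in Step 3 are admissible. If stage $j$ is reached, then
\begin{equation}\label{eq:weights}
\Lambda_{j-1}=\Lambda_0r_1\cdots r_{j-1}=2\Lambda_0r_j .
\end{equation}
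Since $2\Lambda_0r_d^2\le1$, the loop ends at some stage $T\le d$. The next lemma shows that each completed stage solves the restricted game more accurately, at little cost in feasibility.

\begin{lemma}\label{lem:inv}
Suppose that $\bar\Lambda\ge40\min\{\Gamma,1/\epsilon\}$ and that all tasks succeed. Then Algorithm \ref{alg:basic} does not abort. If it reaches Step 3, then $\mu\ge a/2$, and $\phi_1(x^j)\le\alpha_j$ and $\chi(y^j)\le3M\eta$ for $0\le j\le T$. Moreover, for $0\le j<T$,
\begin{equation}\label{eq:inv}
\chi(y^j)\le b_j+\eta\qquad\text{and}\qquad B_k(z^j,z)\le\Lambda_j\big(4\eta+\chi(y)\big)\quad\text{for all }z\in X_j\times Y .
\end{equation}
\end{lemma}

Undoing the contractions and charging their cost to the slack $\Lambda_0\mu$ gives the following result.

\begin{theorem}\label{thm:basic}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Algorithm \ref{alg:basic} always makes $\cO(d^{12}/\epsilon^2)$ oracle calls. If $\bar\Lambda\ge40\min\{\Gamma,1/\epsilon\}$, it returns an $(\epsilon,M\bar\Lambda)$-equilibrium with probability at least $63/64$.
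\end{theorem}
The cap $\bar\Lambda=40/\epsilon$ is valid on every instance, and it gives $d=\cO(\log\log(80/\epsilon))$.

\section{Equilibrium Algorithm with an Adaptive Cap}\label{sec:adp}
A failure of Algorithm \ref{alg:basic} can cause an error of order one, and the best cap depends on the unknown $\Gamma$. We deal with both issues by testing the output.

\subsection{The Algorithm}
Fix $\epsilon>0$, $K\ge1$ and $\hat z$. With $\Delta_1(x)=F(\hat x,\hat y)-F(x,\hat y)-2\epsilon$, put
\[
\rho_1=\max_{x\in X}\min\{\Delta_1(x),\ \Delta_1(x)/K-\phi_1(x)\}.
\]
Define $\rho_2$ in the same way from $\Delta_2(y)=F(\hat x,y)-F(\hat x,\hat y)-2\epsilon$ and $\phi_2$. The \emph{score} of $\hat z$ is
\[
S=\max\{\rho_1,\ \rho_2,\ \phi_1(\hat x)-3\epsilon,\ \phi_2(\hat y)-3\epsilon\}.
\]

\begin{lemma}\label{lem:score}
Every $\hat z$ has $\Err(\hat z)\le3\epsilon+KS_+$, and every $(\epsilon,K)$-equilibrium has $S\le-\epsilon$. For $\epsilon<1$ and an integer $L\ge1$, $\cO(L/\epsilon^2)$ oracle calls give an estimate $\widehat S_L$ with
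\[
\PP\big(|\widehat S_L-S|>s\epsilon/4\big)\le(64s)^{-L}\qquad\text{for all }s\ge1 .
\]
\end{lemma}

\begin{algo}[Adaptive equilibrium algorithm]\label{alg:adp}
The input is a budget $N$, and $C_0\ge1$ is a large absolute constant. Start with $i=1$. For $t=1,2,\dots$, with fresh samples in every step:
\begin{enumerate}
\item Put $\epsilon_t=2^tC_0/\sqrt N$. If $\epsilon_t\ge1$, return $(x_0,y_0)$.
\item Run Algorithm \ref{alg:basic} with $\epsilon_t$ and $\bar\Lambda=2^{4^i}$ to obtain $\hat z$. Let $S$ be its score for $\epsilon_t$ and $K=M\bar\Lambda$.
\item \emph{Screen.} If $\widehat S_{t+1}>-3\epsilon_t/4$, increase $i$ by one and go to the next round.
\item \emph{Audit.} If $\widehat S_{4^i+t}\le-\epsilon_t/4$, return $\hat z$. Otherwise go to the next round with the same $i$.
\end{enumerate}
\end{algo}
An audit can take a constant fraction of the budget. The cheap screen ensures that audits rarely fail.

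\subsection{Convergence Rates of Gains, Duality Gap, and Feasibility Residuals}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $N\ge1$. Algorithm \ref{alg:adp} makes at most $N$ oracle calls, and its output satisfies
\[
\big(\EE[\Err(\hat z)^2]\big)^{1/2}\le\varepsilon_N:=C\sqrt{\frac{\log(2+\min\{\Gamma,N\})}{N}} .
\]
\end{theorem}

In particular, the expected duality gap over $\widetilde X\times\widetilde Y$ is at most $2s_f\varepsilon_N$ in the original units, whether or not multipliers exist. For the setting of \cite{YLL} we obtain the following.

\begin{corollary}\label{cor:source}
Let Assumption \ref{as:1} hold, with $\cX,\cY$ possibly unbounded. Suppose the Lagrangian of \eqref{prob} has a saddle point with $\|x^*-x_0\|,\|y^*-y_0\|\le D/4$, and define $\Gamma$ from it. Then
\[
\EE\|H(\hat x)_+\|\le s_h\varepsilon_N,\qquad\EE\|G(\hat y)_+\|\le s_g\varepsilon_N,\qquad
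-2\Gamma s_f\varepsilon_N\le\EE[F(\hat x,y^*)-F(x^*,\hat y)]\le2s_f\varepsilon_N .
\]
Moreover, every random feasible pair $z=(x,y)\in\cX\times\cY$, which may depend on the run, satisfies
\[
\EE[F(\hat x,y)-F(x,\hat y)]\le2(1+\Gamma)C_f\big(D+4(\EE\|z-z^*\|^2)^{1/2}\big)\varepsilon_N .
\]
\end{corollary}

\begin{remark}
Our results count oracle calls. The steps of Algorithm \ref{alg:basic} are heavier than those of \cite{YLL}. They project onto a scaled copy of $X$ or $Y$ cut by at most $d$ half-spaces, and they evaluate proximal maps of known functions. The constants are large, and we make no claim of practical efficiency.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
A standard two-point argument shows that Theorem \ref{thm:main} is tight.

\begin{theorem}\label{thm:lower}
Let $\Gamma_0\in[4,\infty]$ and $N\ge256$. For every randomized algorithm making at most $N$ calls, there is an instance satisfying Assumptions \ref{as:1} and \ref{as:2}, with $\Gamma\le\Gamma_0$, on which
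\[
\EE\,\Err(\hat z)\ge\frac1{80}\sqrt{\frac{\log(2+\min\{\Gamma_0,N\})}{N}} .
\]
\end{theorem}
For $\Gamma_0<4$, the matching bound is the classical $\Omega(N^{-1/2})$ for problems without function constraints \cite{NY}. Some dependence on the multipliers is thus necessary, as \cite{YLL} expected, but it is only $\sqrt{\log\Gamma}$.

The next result explains why the diameter is an input.

\begin{proposition}\label{prop:radius}
Let $1\le R\le\sqrt N$, $\cX=[0,1]\times\RR^{64N}$ and $\cY=\{0\}$. For every randomized algorithm making at most $N$ calls, there is an instance with $C_f=1$, $C_h=4$ and exact constraint values for which one of the following holds.
\begin{enumerate}
\item[(a)] There is a saddle point with $\|x^*\|=R$ and $\gamma^*=0$, and $\EE[F(\hat x,0)-F(x^*,0)]\ge7/16$.
\item[(b)] There is a saddle point with $\|x^*\|=1$ and $\gamma^*=4\sqrt N/R$, and $\EE[H(\hat x)_+]\ge7R/(64\sqrt N)$.
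\end{enumerate}
\end{proposition}
Fix $\kappa\ge1$, take $R=N^{1/(4\kappa)}$ and let $N\to\infty$. It follows that no algorithm bounds both the expected gap and the expected residual by a constant times $(1+\|x^*\|)^\kappa\log^\kappa(2+\|\gamma^*\|)/\sqrt N$ on all such instances.

\section{Conclusion}
Under sampled constraints, an approximate equilibrium is a stronger requirement than a small duality gap. We showed that its optimal rate is $\sqrt{\log(2+\min\{\Gamma,N\})/N}$, and that one algorithm attains this rate for every $\Gamma$. We do not know whether a single-loop method can do the same, or whether the iterated logarithm in Theorem \ref{thm:basic} is needed.

\appendix
\section*{Appendix}
\section{Proof of Results in Section \ref{sec:basic}}
\subsection{Proof of Lemma \ref{lem:solver}}
Write $\avg$ for the average over $t=1,\dots,n$. Write $\mathcal E(s)$ for any nonnegative random variable that has mean $\cO(s/\sqrt n)$ and does not depend on the comparison point. We use three facts.

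First, if martingale differences have second moments $\cO(s^2)$, the norm of their average is $\mathcal E(s)$.

Second, let $R$ be a proper closed convex function whose domain has diameter at most $\rho$. Let $w_1$ minimize $R$, and let $w_{t+1}$ minimize $\langle g_t,w\rangle+R(w)+\|w-w_t\|^2/(2\beta)$. The optimality condition and Young's inequality give
\[
\langle g_t,w_t-w\rangle+R(w_{t+1})-R(w)\le\frac{\|w_t-w\|^2-\|w_{t+1}-w\|^2}{2\beta}+\frac\beta2\|g_t\|^2 .
\]
Sum over $t$ and use $R(w_1)\le R(w_{n+1})$. If $\EE\|g_t\|^2=\cO(s^2)$ and $\beta=\rho/(s\sqrt n)$, then
\begin{equation}\label{eq:regret}
\avg\big[\langle g_t,w_t-w\rangle+R(w_t)-R(w)\big]\le\mathcal E(\rho s)\qquad\text{for all }w\in\operatorname{dom}R .
\end{equation}

Third, put $A(x)=J(x)-J(c)$. Sample the subgradient matrix $\widetilde J$ at a uniform point of the segment $[c,x]$, and let $e=\widetilde J^\top(x-c)$. Along the segment each component of $J$ is Lipschitz and convex, so almost everywhere its derivative is given by any subgradient. Hence $\EE e=A(x)$ and $\EE\|e\|^2\le2r^2$ for $x\in U$.

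\emph{The iteration.} The domain of the conjugate $\psi^*$ lies in $\{u\ge0:\|u\|\le2\}$. We maintain $x_t\in U$ and $u_t\in\operatorname{dom}\psi^*$, and likewise $y_t,u'_t$ for $\chi$. At step $t$, sample the partial subgradients $f^x_t,f^y_t$ of $F$ at $(x_t,y_t)$, the matrix $J_t$ at $x_t$, and the estimate $e_t$ of $A(x_t)$. Sample $J'_t,e'_t$ for $\chi$ in the same way. Apply the second fact to four blocks:
\begin{itemize}
\item to $x$, with $g_t=f^x_t+pJ_tu_t$, $R=k$ on $U$, and $(\rho,s)=(r,1+p)$;
\item to $u$, with $g_t=-e_t$, $R=\psi^*$, and $(\rho,s)=(4,r)$;
\item to $y$, with $g_t=-f^y_t+qJ'_tu'_t$, $R=0$ on $Y$, and $(\rho,s)=(1,q)$;
\item to $u'$, as for $u$, with $(\rho,s)=(4,1)$.
\end{itemize}
Return $\bar z=\avg(x_t,y_t)$ and $\ell=\avg\ell_t$, where
\[
\ell_t(x)=\langle u_t,e_t\rangle-\psi^*(u_t)+\langle J_tu_t,x-x_t\rangle .
\]
Define $\ell'$ in the same way.

\emph{The minorants.} Since $u_t\ge0$, the conditional mean of $\ell_t(x)$ is at most $\langle u_t,A(x)\rangle-\psi^*(u_t)\le\pi(x)$. The difference between $\ell_t$ and its conditional mean is affine. Its value at $c$ has second moment $\cO(r^2)$, and its slope has second moment $\cO(1)$. By the first fact, $\ell\le\pi+\mathcal E(r)$ on $U$. Similarly, $\ell'\le\chi+\mathcal E(1)$ on $Y$.

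\emph{The certificate inequality.} Use the monotonicity of $\psi$, then the first fact, and then \eqref{eq:regret} for $u$:
\[
\pi(\bar x)\le\psi(\avg A(x_t))\le\psi(\avg e_t)+\mathcal E(r)\le\avg\ell_t(x_t)+\mathcal E(r).
\]
Since $r(1+p)\le2q$, inequality \eqref{eq:regret} for $x$ now gives
\[
\avg\langle f^x_t,x_t-x\rangle+k(\bar x)-k(x)+p\big(\pi(\bar x)-\ell(x)\big)\le\mathcal E(q).
\]
In the same way, $\avg\langle f^y_t,y-y_t\rangle+q(\chi(\bar y)-\ell'(y))\le\mathcal E(q)$. Convexity, concavity and the first fact give
\[
B_0(\bar z,z)\le\avg[F(x_t,y)-F(x,y_t)]\le\avg\big[\langle f^x_t,x_t-x\rangle+\langle f^y_t,y-y_t\rangle\big]+\mathcal E(1).
\]
Adding the last three inequalities proves the first claim.

For the second claim take $n=C(\eta\delta)^{-2}$. By Markov's inequality, $\Xi\le\eta/3$ with probability at least $1-\delta$. Since $pr\le q$, the triple $(\bar z,\ell-r\eta/3,\ell'-\eta/3)$ is then an $\eta$-certificate. To build a hinge, average sampled values at $c$. To evaluate a penalty, apply $\psi$ to an average of copies of $e$. Markov's inequality applies in both cases. \qed

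\subsection{Proof of Lemma \ref{lem:search}}
The inactive case is immediate, and the hypothesis rules out an abort. In the active case put $s=\sum w_i\Phi(\bar z_i)$. We have $|w_h\Phi(\bar z_h)-a|\le\eta$ and $0\le\Phi(\bar z_l)\le a+\eta$; here we use that the search is run with hinges, which are nonnegative. Thus $a-\eta\le s\le2a+2\eta\le3a$. Since $\Lambda_h\ge(1-\eta/a)\Lambda$,
\[
\sum w_i\Lambda_i\Phi(\bar z_i)\ge\Lambda_hs\ge\Lambda s-3\eta\Lambda .
\]
Let $P=0$ in the joint mode and $P=p\pi$ in the one-sided mode. Average the two inequalities \eqref{eq:cert} with weights $w_i$. By convexity, with $p=\sum w_ip_i$,
\[
B_k(\bar z,z)+\Lambda s+P(\bar x)-p\ell(x)-\Lambda\ell'(y)\le4\eta\Lambda\qquad\text{for all }z\in U\times Y .
\]
The functions $\ell,\ell'$ are minorants and $\Phi(\bar z)\le s\le3a$, so we have a $4\eta$-certificate. Now take $z=\bar z$ and use $p\ell(\bar x)+\Lambda\ell'(\bar y)\le\Lambda\Phi(\bar z)+P(\bar x)$. This gives $\Phi(\bar z)\ge s-4\eta\ge a-5\eta$. \qed

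\subsection{Proof of Lemma \ref{lem:inv}}
\emph{Step 1 of the algorithm.} Let $\bar z$ belong to an $\eta$-certificate at $\bar\Lambda$. Both hinges vanish at a feasible $z$, so $\bar\Lambda\Phi(\bar z)\le\eta\bar\Lambda-B_0(\bar z,z)$. If $\bar\Lambda\ge40/\epsilon$, then $|B_0|\le2$ gives $\Phi(\bar z)\le\eta+\epsilon/20$. If $\bar\Lambda\ge40\Gamma$, take $z=z^*$. Then \eqref{eq:mult} and \eqref{eq:hinge} give $\Phi(\bar z)\le\eta+(\Phi(\bar z)+3\epsilon)/40$. In both cases $\Phi(\bar z)\le a-\eta$, so Lemma \ref{lem:search} applies.

\emph{The case $j=0$.} Suppose the algorithm does not return in Step 2. Then $\Lambda_0>1$, so the search was active. Also $\chi(y^0)\le6\eta$, and hence $a-11\eta\le\pi_0(x^0)\le3a$. Inequality \eqref{eq:cert} at $z=z^0$ gives $\mu\ge\pi_0(x^0)-4\eta\ge a/2$. By \eqref{eq:hinge}, $\phi_1(x^0)\le\alpha_0$. Finally, \eqref{eq:cert} together with $\pi_0(x^0)\ge\ell_0(x^0)$, $\chi(y^0)\ge0$ and $\ell'\le\chi$ gives \eqref{eq:inv}.

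\emph{Stage $j\ge1$.} Assume the claims for $j-1$, and let $p=\Lambda_{j-1}$. We have $x^{j-1}\in U_j$, and $\pi_j(x^{j-1})=0$ by \eqref{eq:hinge}. Let $\bar z$ belong to any $4\eta$-certificate of this stage, with weight $q$. Add \eqref{eq:cert} at $z=z^{j-1}$ to \eqref{eq:inv} for $j-1$ at $z=\bar z$. The terms $B_k$ cancel, which leaves
\begin{equation}\label{eq:compare}
p\,\pi_j(\bar x)+q\big(\chi(\bar y)-b_{j-1}-5\eta\big)\le p\big(4\eta+\chi(\bar y)\big).
\end{equation}
For $q=Mp$ this implies
\[
\chi(\bar y)\le b_{j-1}+5\eta+\frac{b_{j-1}+9\eta}{M-1}\le b_{j-1}+6\eta=b_j-\eta .
\]
So Lemma \ref{lem:search} applies, and $\chi(y^j)\le3b_j\le3M\eta$. Apply \eqref{eq:compare} to $z^j$, using $q\le Mp$ and $b_{j-1}+5\eta\le M\eta$. We obtain $\pi_j(x^j)\le(4+3M+M^2)\eta\le2M^2\eta$. By \eqref{eq:hinge}, $\phi_1(x^j)\le\alpha_{j-1}+2\eta+2M^2\eta\le\alpha_j$.

If $j<T$, the result is inactive, so $q=\Lambda_j$ and $\chi(y^j)\le b_j+\eta$. For $x\in X_j$ we have $\ell_j(x)\le\ell_j(x^j)_+\le\pi_j(x^j)$. Hence \eqref{eq:cert} implies \eqref{eq:inv}. \qed

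\subsection{Proof of Theorem \ref{thm:basic}}
\emph{Cost.} In every search, the ratio of the target to $\eta$ is at most $16M^3$, and $\log(\Lambda^+/\Lambda^-)\le2^d+\log M$. So a search makes $\cO(d)$ probes, and there are $\cO(d^2)$ tasks in total. Each costs $\cO((\eta\delta)^{-2})=\cO(d^{10}/\epsilon^2)$ calls. With a suitable constant in $\delta$, all tasks succeed with probability at least $63/64$. We work on this event.

\emph{Return in Step 2.} Both hinges are at most $3a$ at $z^0$, so both residuals are at most $\epsilon+2\eta+3a\le2\epsilon$. Either $\Lambda_0=1$, or both hinges are at least $4\eta$ at $z^0$. In each case \eqref{eq:ux} and \eqref{eq:uy} bound the gains from $x$ and $y$ by $4\eta+\Lambda_0\pi_0(x)$ and $4\eta+\Lambda_0\chi(y)$. The claim follows from \eqref{eq:hinge}.

From now on, $\hat z=z^T$ is returned in Step 3, with weight $q\le M\Lambda_{T-1}$.

\emph{Residuals.} By Lemma \ref{lem:inv}, $\phi_1(\hat x)\le\alpha_d\le\epsilon+5a=2\epsilon$ and $\phi_2(\hat y)\le\epsilon+2\eta+3M\eta\le2\epsilon$.

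\emph{The maximizing player.} Either $q=1$, or the result is active and $\chi(\hat y)\ge b_T-5\eta\ge4\eta$. By \eqref{eq:uy},
\[
F(\hat x,y)-F(\hat x,\hat y)\le4\eta+q\chi(y)\le\epsilon+M\bar\Lambda(\phi_2(y)-\epsilon)_+ .
\]

\emph{The minimizing player.} Consider the concave function
\[
V(x)=F(\hat x,\hat y)+k(\hat x)-F(x,\hat y)-k(x).
\]
We bound $V$ from below at the centers, then from above on the nearly feasible part of $X_0$, and finally on all of $X$.

Let $0\le i<T$. Since $\hat x\in X_i$, \eqref{eq:inv} gives $B_k(\hat z,z^i)\ge-(4+3M)\eta\Lambda_i$. By \eqref{eq:uy},
\[
F(\hat x,y^i)-F(\hat x,\hat y)\le q(b_i+5\eta)\le M^2\eta\Lambda_i .
\]
The value $V(x^i)$ is the first of these two quantities minus the second. So, by \eqref{eq:weights},
\begin{equation}\label{eq:centers}
V(x^i)\ge-2M^2\eta\Lambda_i=-4M^2\eta\Lambda_0r_{i+1}.
\end{equation}

Next let $w_0\in X_0$ satisfy $\phi_1(w_0)\le\alpha_0$. Put $w_j=(1-\theta_j)x^{j-1}+\theta_jw_{j-1}$ for $1\le j\le T$. By induction, $w_j\in U_j$ and $\phi_1(w_j)\le\alpha_{j-1}$. Indeed, these two facts give $\ell_j(w_j)\le\pi_j(w_j)=0$, so $w_j\in X_j$ when $j<T$, and the induction continues by convexity of $\phi_1$. Inequality \eqref{eq:ux} gives $V(w_T)\le4\eta q\le8M\eta\Lambda_0r_T$. Concavity and \eqref{eq:centers} give $\theta_jV(w_{j-1})\le V(w_j)+4M^2\eta\Lambda_0r_j$, that is,
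\[
\frac{V(w_{j-1})}{r_{j-1}}\le\frac{V(w_j)}{r_j}+4M^2\eta\Lambda_0 .
\]
Summing over $j$, and using \eqref{eq:centers} once more, we obtain
\begin{equation}\label{eq:inner}
V(w_0)\le(8M+4dM^2)\eta\Lambda_0\le M^3\eta\Lambda_0=\frac{a\Lambda_0}{16},\qquad V(x^0)\ge-\frac{a\Lambda_0}{16}.
\end{equation}

Finally let $x\in X$ be arbitrary. Put $Q=\mu+2\pi_0(x)-\ell_0(x)$ and $t=a/(4Q)$. Then $Q\ge\mu+\pi_0(x)\ge a/2$ and $Q\ge\mu-\ell_0(x)$. In particular, $0<t\le\frac12$. The point $w_0=(1-t)x^0+tx$ satisfies
\[
\ell_0(w_0)\ge\mu-a/4\ge\mu/2,\qquad\pi_0(w_0)\le3a+a/4 .
\]
So $w_0\in X_0$ and $\phi_1(w_0)\le\alpha_0$. By concavity and \eqref{eq:inner}, $V(x)\le a\Lambda_0/(8t)=\Lambda_0Q/2$. Since $\hat x\in X_0$, we have $k(\hat x)\ge\Lambda_0\mu/2$. Therefore
\[
F(\hat x,\hat y)-F(x,\hat y)\le\Lambda_0\Big(\frac Q2-\frac\mu2+\ell_0(x)\Big)=\Lambda_0\Big(\pi_0(x)+\frac{\ell_0(x)}2\Big)\le\frac32\bar\Lambda(\phi_1(x)-\epsilon)_+ .
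\]
This completes the proof. \qed

\section{Proof of Results in Section \ref{sec:adp}}
\subsection{Proof of Lemma \ref{lem:score}}
If $x\in\widetilde X$ and $\Delta_1(x)>0$, then $\rho_1\ge\Delta_1(x)/K$. The same holds for the other player, and the bound on $\Err$ follows.

Let $\hat z$ be an $(\epsilon,K)$-equilibrium. If $\phi_1(x)\le\epsilon$, then $\Delta_1(x)\le-\epsilon$. Otherwise $\Delta_1(x)/K-\phi_1(x)\le-\epsilon$. Thus $\rho_1\le-\epsilon$, and likewise $\rho_2\le-\epsilon$. The residuals are at most $2\epsilon$, so $S\le-\epsilon$.

To estimate $S$, let $v$ be the average of $n$ sampled values of $H(\hat x)$. Then $\|v_+\|$ estimates $\phi_1(\hat x)$ with mean absolute error at most $n^{-1/2}$. Let $\pi$ be the penalty on $X$ with $J=(F(\cdot,\hat y),H)$, center $\hat x$ and
\[
\psi(s_0,s)=\max\{s_0+2\epsilon,\ (s_0+2\epsilon)/K+\|(s+v)_+\|\}.
\]
Then $|\min_X\pi+\rho_1|\le\|v-H(\hat x)\|$. Apply the first part of Lemma \ref{lem:solver} with the zero objective, $k=\chi=0$ and $p=q=r=1$. It gives a known affine $\ell$ with $\min_X\pi-2\Xi\le\min_X\ell\le\min_X\pi+\Xi$. So $-\min_X\ell$ estimates $\rho_1$ with mean absolute error $\cO(n^{-1/2})$.

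Treat the other player in the same way, and take $n=C/\epsilon^2$. This gives an estimate of $S$ with mean absolute error at most $\epsilon/1024$. Its error exceeds $s\epsilon/4$ with probability at most $1/(256s)$. Let $\widehat S_L$ be the median of $2L-1$ independent copies. If its error exceeds $s\epsilon/4$, so do the errors of at least $L$ copies. This has probability at most $4^L(256s)^{-L}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
In round $t$ we have $i=t-\kappa$, where $\kappa$ is the number of earlier failed audits. Also $d=2i+1$ and $M=14i+17\le4^{4^i}$, so $K^2\le64^{4^i}$.

\emph{Cost.} Round $t$ uses $\cO(t^{12}/\epsilon_t^2)$ calls, plus $\cO(4^i/\epsilon_t^2)=\cO(4^{-\kappa}N/C_0^2)$ calls if it has an audit. Each value of $\kappa$ occurs in at most one audit. The total is $\cO(N/C_0^2)$, which is at most $N$ for large $C_0$.

\emph{Error of an accepted pair.} Condition on everything before an audit in round $t$, and let $L=4^i+t\ge5$. If the audit accepts, then $S_+\le Z:=(|\widehat S_L-S|-\epsilon_t/4)_+$. By Lemma \ref{lem:score},
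\[
\EE Z^2\le\frac{\epsilon_t^2}{16}\int_1^\infty2(s-1)(64s)^{-L}\,ds\le64^{-L}\epsilon_t^2\le\epsilon_t^2/K^2 .
\]
Hence $\EE[\Err(\hat z)^2\,\mathbf 1\{\text{accept}\}]\le18\epsilon_t^2+2K^2\EE Z^2\le20\epsilon_t^2$. A return in Step 1 has $\Err\le1\le\epsilon_t$. If $\tau$ denotes the last round, it follows that
\begin{equation}\label{eq:sum}
\EE[\Err(\hat z)^2]\le\frac{20C_0^2}N\sum_{t\ge1}4^t\,\PP(\tau\ge t).
\end{equation}

\emph{Number of rounds.} Let $i_*\ge1$ be the least integer with $2^{4^{i_*}}\ge40\min\{\Gamma,\sqrt N\}$. Then $4^{i_*}=\cO(\log(2+\min\{\Gamma,N\}))$. We use two observations, both conditional on the earlier rounds.
\begin{itemize}
\item If both estimates of round $t$ are within $\epsilon_t/4$ of $S$, then a pair that passes the screen also passes the audit. So round $t$ has a failed audit with probability at most $2\cdot64^{-t-1}$.
\item If $i\ge i_*$, then Theorem \ref{thm:basic} applies, because $1/\epsilon_t\le\sqrt N$. By Lemma \ref{lem:score}, the round then fails to return with probability at most $\frac1{64}+2\cdot64^{-2}\le\frac1{32}$.
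\end{itemize}
Suppose that $\tau\ge i_*+2l$, with $l\ge0$. If more than $l$ audits fail, then one fails in a round $t>l$. This has probability at most $32^{-l}$. Otherwise the $l$ rounds $i_*+l,\dots,i_*+2l-1$ all have $i\ge i_*$ and all fail to return. This also has probability at most $32^{-l}$. So $\PP(\tau\ge i_*+2l)\le2\cdot32^{-l}$, and
\[
\sum_{t\ge1}4^t\,\PP(\tau\ge t)\le4^{i_*}+\sum_{l\ge0}5\cdot4^{i_*+2l}\cdot2\cdot32^{-l}=21\cdot4^{i_*}.
\]
Substituting into \eqref{eq:sum} proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:source}}
The given saddle point is also a saddle point of the Lagrangian restricted to $X\times Y$. So the first three bounds follow from Theorem \ref{thm:main} and \eqref{eq:mult}.

For the last bound, put $t=D/(D+4\|z-z^*\|)$. The point $z'=z^*+t(z-z^*)$ lies in $\widetilde X\times\widetilde Y$. By concavity, in the original units,
\[
tB_0(\hat z,z)\le B_0(\hat z,z')-(1-t)B_0(\hat z,z^*)\le2(1+\Gamma)s_f\,\Err(\hat z).
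\]
Divide by $t$, take expectations and apply the Cauchy--Schwarz inequality. \qed

\section{Proof of Results in Section \ref{sec:lower}}
In both proofs $\cY=\{0\}$ and $G=0$, and we omit $y$.

\subsection{Proof of Theorem \ref{thm:lower}}
Let $X=[0,1]$, $D=C_f=1$ and $C_h=\sigma_h=\frac12$, so that $s_f=s_h=1$. Put
\[
\varrho=\min\{\Gamma_0,N^{1/4}\}\ge4,\qquad\nu=\tfrac16\sqrt{\log(\varrho/2)/N},\qquad F(x)=\varrho\nu x .
\]
Then $\varrho\nu\le1$ and $\nu\le\frac14$. For $\iota\in\{0,1\}$ let $H_\iota(x)=\iota\nu(1-x)$. The oracle returns the exact gradient of $F$, the value $\xi(1-x)$ and the derivative $-\xi'$, where $\xi,\xi'$ are independent $\mathcal N(\iota\nu,\frac1{16})$ variables. Both assumptions hold. Instance $0$ has multiplier $0$ and $\Err\ge\varrho\nu\hat x$. Instance $1$ has multiplier $\varrho$ and $\Err\ge\nu(1-\hat x)$. The laws of the two runs satisfy $\mathrm{KL}(\PP_1\|\PP_0)\le16N\nu^2=\frac49\log(\varrho/2)$.

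Suppose both expected errors are at most $\nu/4$, and let $A=\{\hat x\ge\frac12\}$. By Markov's inequality, $\PP_1(A)\ge\frac12$ and $\PP_0(A)\le1/(2\varrho)$. The data-processing inequality then gives
\[
\mathrm{KL}(\PP_1\|\PP_0)\ge\PP_1(A)\log\frac1{\PP_0(A)}-\log2\ge\tfrac12\log(\varrho/2),
\]
a contradiction. So one expected error exceeds $\nu/4$. Finally,
\[
\log(2+\min\{\Gamma_0,N\})\le\log(2+\varrho^4)\le5\log\varrho\le10\log(\varrho/2),
\]
and $24\sqrt{10}<80$. \qed

\subsection{Proof of Proposition \ref{prop:radius}}
Write $x=(u,w)\in[0,1]\times\RR^n$ with $n=64N$. Put $F(x)=u$, $s=1/(4\sqrt N)$ and $\nu=Rs$. For a unit vector $e$, let $\vartheta(w)=\|w\|-2\langle e,w\rangle$, and define
\[
H_a(x)=\nu(1-u)+s\,\vartheta(w),\qquad H_b(x)=\nu(1-u)+s\,\vartheta(w)_+ .
\]
For $H_a$, the point $(0,Re)$ is optimal with multiplier $0$. For $H_b$, the point $(1,0)$ is optimal with multiplier $1/\nu$. The oracle returns exact values, the exact gradient of $F$, and the constraint subgradient $(-\nu,\beta v/s)$. Here $\beta$ is Bernoulli with mean $s^2$, and $v$ is a subgradient of $\vartheta$ or $\vartheta_+$, with $\|v\|\le3$. This subgradient is unbiased, and its second moment is at most $\nu^2+9\le16$.

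Draw $e$ uniformly from the sphere. Couple the runs on $H_a$ and $H_b$ by using the same internal randomness and the same variables $\beta$. With probability at least $15/16$, every $\beta$ is zero.

Consider an auxiliary run in which the answers are the values of $H_a$ and the subgradient $(-\nu,0)$. It learns about $e$ only through the numbers $\langle e,w_t\rangle$. Orthonormalize its queries $w_t$ successively, adding an arbitrary new direction whenever a query lies in the current span. Given the earlier coordinates of $e$ in this system, the remaining component of $e$ is rotation invariant. By induction, each coordinate has second moment $1/n$. So the projection $\Pi$ onto the final span satisfies $\EE\|\Pi e\|^2\le N/n=1/64$. Hence $\|\Pi e\|\le\frac12$ with probability at least $15/16$. In that case $\vartheta(w_t)\ge0$ for every $t$, so $H_a$ and $H_b$ agree at all queries.

With probability at least $7/8$, both runs therefore coincide with the auxiliary run. Their outputs thus satisfy $\EE\hat u_a+\EE(1-\hat u_b)\ge7/8$. For some fixed $e$, one of these two terms is at least $7/16$. The first case gives (a). The second gives (b), since $H_b(x)\ge\nu(1-u)$. \qed

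\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
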